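\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\bS{\mathbb{S}}
\def\A{\mathcal{A}}
\def\LC{\mathcal{L}}
\def\MC{\mathcal{M}}
\def\VC{\mathcal{V}}
\DeclareMathOperator{\mlt}{mlt}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\title{Sample size thresholds for log-determinant semidefinite programming\\ with hidden clustering structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to fit an $n\times n$ Gaussian concentration matrix whose diagonal is free and whose nonzero off-diagonal entries form $K$ clusters of equal values. In the worst case the answer is $\lfloor(1+\sqrt{8K+1})/2\rfloor$, independently of $n$. Unless $K+1$ or $K+2$ is a triangular number, the clusterings that attain this value are exactly those that hide that many groups of variables. Random clusterings need far fewer samples. For $K=o(n^{3/2}/\log n)$ their threshold is exactly $1+\lceil K/n\rceil$ outside short windows around the multiples of $n$, and it is asymptotic to $K/n$ for $n\ll K\ll n^2/\log^2n$. We also prove that, with $r<n$ samples and small weights, the solution of the penalized model has more than $(r-1)n-\binom r2$ clusters.
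\end{abstract}

\section{Introduction}\label{sec:intro}

Our starting point is the log-determinant semidefinite program
\begin{equation}\label{primal}
\begin{split}
\min_{\bm X\in\bS^n}&\ \ \bm C\bullet\bm X-\mu\log\det\bm X+\rho\sum_{i<j}|X_{ij}|+\lambda\sum_{i<j}\sum_{s<t}|X_{ij}-X_{st}|\\
\mbox{s.t.}&\ \ \A(\bm X)=\bm b,\ \bm X\succ\bm 0,
\end{split}
\end{equation}
where $\bm C$ is a sample covariance matrix, $\A$ is a linear map, and $\mu,\rho,\lambda>0$. Lin et al.~\cite{lin} proposed \eqref{primal} for discovering groups of variables. Its last term acts on the entries of $\bm X$, and splits the nonzero off-diagonal ones into clusters of equal values. Namchaisiri et al.~\cite{nly} solved \eqref{primal} for $n$ up to $4000$ by a dual spectral projected gradient (DSPG) method.

To remove the bias caused by the penalties, or to compare clusterings by their likelihoods, one keeps the zeros and the ties and drops the penalties. If $\LC$ is the subspace defined by these zeros and ties, we obtain the refitting problem
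\begin{equation}\label{refit}
\min_{\bm X\in\LC,\ \bm X\succ\bm 0}\ \ \bm C\bullet\bm X-\mu\log\det\bm X .
\end{equation}
It has the form \eqref{primal} with $\ker\A=\LC$, $\bm b=\bm 0$ and $\rho=\lambda=0$. Up to a constant, its dual is
\begin{equation}\label{dual}
\max_{\bm y}\ \ \mu\log\det\big(\bm C-\A^\top(\bm y)\big)\qquad\mbox{s.t.}\ \ \bm C-\A^\top(\bm y)\succ\bm 0 .
\end{equation}
The analysis in \cite{nly} assumes dual feasibility. The synthetic experiments there use $2n$ or $10n$ samples, so that $\bm C\succ\bm 0$ and the origin is feasible. With fewer than $n$ samples, \eqref{dual} may be infeasible and \eqref{refit} unbounded. We ask the following question: \emph{how many samples does a structure with $K$ clusters require, and which structures require the most?}

The least sample size for which \eqref{refit} is solvable with probability one is called the maximum likelihood threshold, and we write it as $\mlt(\LC)$. When $\LC$ is defined by zeros alone, it has been studied in depth through graph rigidity \cite{buhl,uhler,gs,bs,rigidity}. For a generic subspace, it is given by counting parameters \cite{bgt}. Subspaces defined by zeros and ties are colored graphical models \cite{hl}, and they are far from generic. Uhler~\cite{uhler} analyzed small colored models, Makam et al.~\cite{makam} bounded the thresholds of directed ones, and Homs et al.~\cite{homs} recently extended results for graphs to colored models and gave algorithms for individual models. To our knowledge, the best general bound in terms of $n$ and $K$ has been about $\sqrt{2(n+K)}$, which follows from the rank bound of Barvinok and Pataki \cite{barvinok,pataki}, and the threshold of a typical coloring has not been determined.

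We obtain the following results.
\begin{itemize}
\item A symmetric matrix of rank $q\ge1$ that annihilates $r$ generic samples has at least $(r-1)q+\binom r2+1$ clusters, and this is sharp (Theorem~\ref{thm:rank}). Hence the largest threshold with $K$ clusters is $\lfloor(1+\sqrt{8K+1})/2\rfloor$.
\item Near this worst case, the only obstruction to solvability is a hidden grouping of the variables (Theorem~\ref{thm:groups} and Corollary~\ref{cor:worst}).
\item For a random clustering with $K=o(n^2/\log^2n)$, we prove asymptotically matching upper and lower bounds. They differ by at most one when $K=o(n^{3/2}/\log n)$, and they coincide for most such $K$ (Theorem~\ref{thm:random}).
\item With $r<n$ samples and small weights, the solution of \eqref{primal} has more clusters than the sample correlation matrix has degrees of freedom (Theorem~\ref{thm:penalized}).
\end{itemize}
For example, suppose that $K$ is about $n/2$. The block structure given by $\sqrt n$ groups of variables needs $\sqrt n$ samples, while almost every structure with the same number of clusters needs two.

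Section~\ref{sec:refit} gives criteria for the solvability of \eqref{refit}. We treat the worst case in Section~\ref{sec:worst} and random clusterings in Section~\ref{sec:random}. Section~\ref{sec:penalized} returns to \eqref{primal}, and Section~\ref{sec:conclusion} states what remains open.

\subsection{Notation}

We write $\bS^n$ for the real symmetric $n\times n$ matrices, $\bm A\bullet\bm X:=\tr(\bm A\bm X)$, $[n]:=\{1,\dots,n\}$, and $\bm 1$ for a vector of ones. Logarithms are natural. For a space $\VC$ of matrices, $\VC\bm P:=\{\bm X\bm P:\bm X\in\VC\}$.

A \emph{position} is an unordered pair $ij$ of distinct elements of $[n]$. A \emph{clustering} gives each position a label $c(ij)\in\{0,1,\dots,K\}$, and it defines
\[
\LC:=\{\bm X\in\bS^n:\ \mbox{for some }\bm x\in\R^K,\ X_{ij}=x_{c(ij)}\mbox{ at every position}\},\qquad x_0:=0 .
\]
We also call $\LC$ itself a clustering. Its diagonal is unrestricted, since the penalties in \eqref{primal} do not involve the diagonal. The \emph{clusters} are the nonempty sets $c^{-1}(a)$ with $a\ge1$, so the zeros do not count as a cluster. The clustering of a matrix $\bm X$ has one cluster for each nonzero value taken by its off-diagonal entries.

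\section{Solvability of the Refitting Problem}\label{sec:refit}

We use the following sampling model throughout.

\begin{assumption}\label{assp}
$\bm C=\frac1r\bm P\bm P^\top$, where the columns $\bm p_1,\dots,\bm p_r$ of $\bm P\in\R^{n\times r}$ are independent samples from $\mathcal N(\bm 0,\bm\Sigma)$ with $\bm\Sigma\succ\bm 0$, and $r\ge1$.
\end{assumption}

We do not require $\bm\Sigma^{-1}\in\LC$. We use only that the law of $\bm P$ has the same null sets as the Lebesgue measure. In particular, $\bm P$ is almost surely \emph{generic}, which means that its entries are algebraically independent over $\Q$.

The first lemma is standard; see, e.g., \cite{uhler,rigidity}.

\begin{lemma}[Solvability]\label{lem:exist}
The following are equivalent:
{\rm(i)} \eqref{refit} has a solution;
{\rm(ii)} \eqref{dual} is feasible;
{\rm(iii)} no nonzero $\bm Y\in\LC$ satisfies $\bm Y\succeq\bm 0$ and $\bm Y\bm P=\bm 0$.
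\end{lemma}

\begin{proof}
If $\bm X$ solves \eqref{refit}, then $\mu\bm X^{-1}-\bm C\in\LC^\perp$, which gives (ii). If $\bm y$ is feasible in \eqref{dual}, then $\bm C\bullet\bm Y=(\bm C-\A^\top(\bm y))\bullet\bm Y>0$ for every nonzero $\bm Y\succeq\bm 0$ in $\LC$, which gives (iii). Under (iii), compactness gives $\epsilon>0$ with $\bm C\bullet\bm X\ge\epsilon\tr\bm X$ for all $\bm X\succeq\bm 0$ in $\LC$. The level sets of \eqref{refit} are then compact, and $\bm I$ is feasible.
\end{proof}

Condition (iii) is preserved when samples are added. The next lemma lets us bound the threshold by examining one specially chosen data matrix. Its second part adapts a perturbation argument from rigidity theory \cite{cw}, with the difference that the subspace is perturbed as well.

\begin{lemma}[Certificates]\label{lem:cert}
Let $\bm P^0\in\R^{n\times r}$.
\begin{itemize}
\item[\rm(i)] If $\bm X\mapsto\bm X\bm P^0$ is injective on $\LC$, then $\mlt(\LC)\le r$.
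\item[\rm(ii)] Let $\Phi_t$, $t\ge0$, be linear maps from a finite-dimensional space to $\bS^n$ that depend continuously on $t$. For each $t>0$, let the image of $\Phi_t$ lie in $\bm T_t\LC\bm T_t$ for a nonsingular diagonal matrix $\bm T_t$. Suppose that $\bm P^0$ has rank $r<n$, that $\omega\mapsto\Phi_0(\omega)\bm P^0$ has rank at least $nr-\binom r2$, and that some $\Phi_0(\omega^0)$ is positive semidefinite with kernel equal to the range of $\bm P^0$. Then $\mlt(\LC)>r$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Some maximal minor of the map $\bm X\mapsto\bm X\bm P$ is a nonzero polynomial in $\bm P$. The map is therefore almost surely injective, and Lemma~\ref{lem:exist} applies.

(ii) If $\bm P$ has rank $r$, then $\dim(\bS^n\bm P)=\binom{n+1}2-\binom{n-r+1}2=nr-\binom r2$. Hence $\omega\mapsto\Phi_t(\omega)\bm P$ has constant rank for $(t,\bm P)$ near $(0,\bm P^0)$, and its kernel varies continuously. Project $\omega^0$ onto this kernel to obtain $\omega$. Near $(0,\bm P^0)$, the matrix $\Phi_t(\omega)$ has $n-r$ positive eigenvalues and annihilates $\bm P$, so it is positive semidefinite and nonzero. Fix a small $t>0$. Then $\bm T_t^{-1}\Phi_t(\omega)\bm T_t^{-1}\in\LC$ annihilates $\bm T_t\bm P$. Thus Lemma~\ref{lem:exist}~(iii) fails on a nonempty open set of data matrices.
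\end{proof}

\section{Worst-case Analysis}\label{sec:worst}

We add the samples one at a time and follow the dimension of the space that annihilates them. For this we need a classical observation on spaces of matrices, which goes back to Flanders~\cite{flanders}.

\begin{lemma}\label{lem:flanders}
Let $\VC\subseteq\bS^n$ be a subspace, and let $\bm p\in\R^n$ maximize $\dim(\VC\bm p)$. If $\bm Y\in\VC$ and $\bm Y\bm p=\bm 0$, then the range of $\bm Y$ is contained in $\VC\bm p$.
\end{lemma}

\begin{proof}
Let $\bm Y_1\bm p,\dots,\bm Y_a\bm p$ be a basis of $\VC\bm p$, and suppose that $\bm Y\bm w\notin\VC\bm p$. For small $t\ne0$, the vectors $\bm Y_i(\bm p+t\bm w)$ and $\bm Y(\bm p+t\bm w)=t\bm Y\bm w$ are linearly independent. This contradicts the choice of $\bm p$.
\end{proof}

\begin{theorem}[Rank and number of clusters]\label{thm:rank}
Let $\bm P\in\R^{n\times r}$ be generic, and let $\LC$ have $K$ clusters. If $\bm Y\in\LC$ has rank $q\ge1$ and $\bm Y\bm P=\bm 0$, then
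\begin{equation}\label{eq:rank}
K\ \ge\ (r-1)q+\binom r2+1 .
\end{equation}
For all $r\ge2$ and $1\le q\le n-r$, equality holds for some $\LC$ and $\bm Y$.
\end{theorem}

\begin{proof}
Let $\LC_j:=\{\bm X\in\LC:\bm X\bm p_1=\dots=\bm X\bm p_j=\bm 0\}$ for $0\le j\le r$, and let $U_j\subseteq\R^n$ be the sum of the ranges of all matrices in $\LC_j$. Each $\LC_j$ contains $\bm Y$. Put
\[
a_j:=\dim(\LC_{j-1}\bm p_j)=\dim\LC_{j-1}-\dim\LC_j .
\]
Since $\LC$ contains all diagonal matrices and $\bm p_1$ has no zero entry, we have $a_1=n$. Therefore $\dim\LC_1=K$.

The space $\LC_{j-1}$ has a basis with entries in the field $\Q(\bm p_1,\dots,\bm p_{j-1})$, and the entries of $\bm p_j$ are algebraically independent over this field. It follows that $\bm p_j$ maximizes $\dim(\LC_{j-1}\bm p)$, and that $\bm p_j^\top\bm X\bm p_j\ne0$ for each basis element $\bm X$. The first fact and Lemma~\ref{lem:flanders} give
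\[
U_j\ \subseteq\ \LC_{j-1}\bm p_j\ \subseteq\ U_{j-1}.
\]
The left inclusion is strict. Indeed, $U_j$ is orthogonal to $\bm p_j$ by symmetry, while $\LC_{j-1}\bm p_j$ is not, by the second fact. Thus $\dim U_{j-1}\ge a_j\ge\dim U_j+1$. As $\dim U_r\ge q$, we obtain $a_j\ge q+1+r-j$, and
\[
K=\dim\LC_r+\sum_{j=2}^ra_j\ \ge\ 1+(r-1)q+\binom r2 .
\]

For equality we may assume that $n=r+q$, since we can pad $\bm Y$ with zeros. Choose $\bm T=(\bm I_{q+2}\ \ \bm W)$ so that the last $r-2$ columns of $\bm T\bm P$ vanish. The first two columns form a generic matrix, whose rows we call $\bm z_1,\dots,\bm z_{q+2}\in\R^2$. With cyclic indices, put $Y'_{i,i+1}=Y'_{i+1,i}:=1/\det(\bm z_i,\bm z_{i+1})$, and put zeros at the other positions. The vector $Y'_{i,i+1}\bm z_{i+1}+Y'_{i,i-1}\bm z_{i-1}$ is parallel to $\bm z_i$, so we can choose the diagonal to make $\bm Y'\bm T\bm P=\bm 0$. A kernel vector of $\bm Y'$ is determined by two consecutive entries, so $\bm Y'$ has rank $q$. Then $\bm Y:=\bm T^\top\bm Y'\bm T$ has rank $q$ and annihilates $\bm P$. Its number of nonzero positions is at most
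\[
(q+2)+(q+2)(r-2)+\binom{r-2}2=(r-1)q+\binom r2+1 . \qedhere
\]
\end{proof}

\begin{remark}
Once the first sample has been used to eliminate the diagonal, the case $q=1$ also follows by applying \cite{barvinok,pataki} to $\LC_1$. Theorem~\ref{thm:groups} and Theorem~\ref{thm:penalized}~(ii) need the dependence on $q$. In the absence of ties, related counts for the rank of stress matrices appear in \cite{ght}.
\end{remark}

We next relate clusters of entries to groups of variables. We say that $\LC$ \emph{hides $k$ groups} if there are disjoint nonempty sets $V_1,\dots,V_k\subseteq[n]$ such that, for all $a\le b$, the positions $ij$ with $i\in V_a$ and $j\in V_b$ form a union of clusters. The sets need not cover $[n]$, and the union may be empty. If $\bm Z\in\{0,1\}^{n\times k}$ is the indicator matrix of these sets, the condition says that $\bm Z\bm B\bm Z^\top\in\LC$ for all $\bm B\in\bS^k$.

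\begin{theorem}[Hidden groups as the only obstruction]\label{thm:groups}
Let $\LC$ have $K$ clusters.
\begin{itemize}
\item[\rm(i)] If $\LC$ hides $r+1$ groups, then \eqref{refit} has no solution for any $\bm P\in\R^{n\times r}$.
\item[\rm(ii)] If $\LC$ does not hide $r+1$ groups, $r\ge2$ and $K\le\binom{r+2}2-3$, then \eqref{refit} has a solution for every generic $\bm P\in\R^{n\times r}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) There is $\bm w\ne\bm 0$ with $\bm P^\top\bm Z\bm w=\bm 0$. Apply Lemma~\ref{lem:exist} to $\bm Y=\bm Z\bm w\bm w^\top\bm Z^\top$.

(ii) Suppose that $\bm Y\in\LC$ is nonzero, $\bm Y\succeq\bm 0$ and $\bm Y\bm P=\bm 0$. For $q\ge2$, the right-hand side of \eqref{eq:rank} is at least $\binom{r+2}2-2$. Hence $\bm Y=\bm u\bm u^\top$ with $\bm P^\top\bm u=\bm 0$, and after scaling, some entry of $\bm u$ equals $w_0:=1$. The corresponding row of $\bm P$ is a combination of the other rows with coefficients in $\Q(\bm u)$. Since $\bm P$ is generic, $\Q(\bm u)$ has transcendence degree at least $r$. So $\bm u$ has algebraically independent entries $w_1,\dots,w_r$. The products $w_aw_b$ with $0\le a<b\le r$ are $\binom{r+1}2$ distinct nonzero off-diagonal entries of $\bm Y$.

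Suppose that $\bm u$ has a nonzero entry $v\notin\{w_0,\dots,w_r\}$. Then $vw_0,\dots,vw_r$ are also distinct nonzero off-diagonal entries. An equality $vw_a=w_bw_{b'}$ with $b<b'$ forces $a\notin\{b,b'\}$ and $v=w_bw_{b'}/w_a$. The value $v$ determines the exponents of $w_1,\dots,w_r$ in this expression. It also determines the exponent of $w_0$, because the exponents sum to one. Hence such an equality holds for at most one $a$. This gives $K\ge\binom{r+1}2+r=\binom{r+2}2-1$, contrary to the assumption.

Therefore $\bm u=\sum_{a=0}^rw_a\bm z_a$, where $\bm z_a$ is the indicator vector of $\{i:u_i=w_a\}$. The products $w_aw_b$ with $a\le b$ are linearly independent over $\Q$, and $\LC$ is defined by rational equations. So $\bm u\bm u^\top\in\LC$ implies $\bm z_a\bm z_b^\top+\bm z_b\bm z_a^\top\in\LC$ for all $a,b$. Thus $\LC$ hides $r+1$ groups, a contradiction.
\end{proof}

We can now settle the worst case.

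\begin{corollary}[Worst-case threshold]\label{cor:worst}
Let $1\le K\le\binom n2$ and $\kappa:=\lfloor(1+\sqrt{8K+1})/2\rfloor$. The maximum of $\mlt(\LC)$ over clusterings with $K$ clusters is $\kappa$. If neither $K+1$ nor $K+2$ is a triangular number, then $\LC$ attains the maximum if and only if it hides $\kappa$ groups.
\end{corollary}

\begin{proof}
We have $\binom\kappa2\le K<\binom{\kappa+1}2$. The right-hand side of \eqref{eq:rank} is at least $\binom{r+1}2$, so $r=\kappa$ samples suffice. A clustering with $K$ singleton clusters that include all positions inside $[\kappa]$ hides $\kappa$ groups, so it needs $\kappa$ samples. Under the last assumption, $\kappa\ge3$ and $K\le\binom{\kappa+1}2-3$, and we apply Theorem~\ref{thm:groups} with $r=\kappa-1$.
\end{proof}

\begin{remark}[The range of $K$]
The bound on $K$ in Theorem~\ref{thm:groups}~(ii) cannot be raised. Take singleton clusters on all positions inside $[r+2]$ except $13$ and $24$. There are $\binom{r+2}2-2$ of them, and they do not hide $r+1$ groups. The four-cycle has threshold three \cite{buhl}, and the map $\bm Y'\mapsto\bm T^\top\bm Y'\bm T$ in the proof of Theorem~\ref{thm:rank} preserves semidefiniteness. Hence $r$ samples fail with positive probability.
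\end{remark}

\begin{remark}[Block structures]\label{rem:block}
Partition $[n]$ into $k\ge2$ groups of size at least two, and let $\LC$ consist of the matrices $\bm D+\bm Z\bm B\bm Z^\top$ with $\bm D$ diagonal and $\bm B\in\bS^k$. Then $K=\binom{k+1}2$ and $\mlt(\LC)=k$, which is one below the worst case. The lower bound is Theorem~\ref{thm:groups}~(i). For the upper bound, let $(\bm D+\bm Z\bm B\bm Z^\top)\bm P=\bm 0$ with $\bm P\in\R^{n\times k}$ generic. The rows of $\bm D\bm P$ agree within each group, and no two rows of $\bm P$ are parallel, so $\bm D=\bm 0$. Since $\bm Z^\top\bm P$ is nonsingular, $\bm B=\bm 0$.
\end{remark}

\section{Random Clustering Structures}\label{sec:random}

Fix a density $\sigma\in(0,1]$. In this section the positions receive independent \emph{random labels}: the label $0$ with probability $1-\sigma$, and each label in $[K]$ with probability $\sigma/K$. We let $n\to\infty$ with $1\le K=o(n^2/\log^2n)$. Let $d$ be the smallest odd integer with $d\ge300\sigma^{-2}\log n$, and put
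\begin{equation}\label{eq:Delta}
\Delta:=4(1+K/n)^2d^2=o(n+K).
\end{equation}

For both bounds we use disjoint sets $H_1,\dots,H_s\subseteq[n]$ of size $d$, where $s\le2(1+K/n)$. We write $H$ for their union, $h:=sd$, and $R:=[n]\setminus H$. Then $h^2\le\Delta$ and $h=o(n)$. Let $\bm X\in\LC$ have cluster values $\bm x$. For $i\in R$, the product of the $i$th row of $\bm X$ with the indicator vector of $H_l$ is
\begin{equation}\label{eq:forms}
\ell_{il}(\bm x):=\sum_{j\in H_l}x_{c(ij)}\qquad(i\in R,\ l\in[s]).
\end{equation}
These random linear forms involve disjoint sets of positions. They are therefore stochastically independent of each other and of the labels inside $H$. We estimate their rank by the first-moment method for sparse binary matrices, as in Calkin~\cite{calkin}.

\begin{lemma}[Rank of the forms]\label{lem:forms}
Fix $J\subseteq[K]$ with $|J|=k$, and fix $m$ of the forms \eqref{eq:forms}, where $\max\{K/4,n/2\}\le m\le n^2$ and $|m-k|\ge d$. With probability $1-O(n^{-3})$, their restrictions to the coordinate subspace $\R^J$ have rank $\min\{m,k\}$.
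\end{lemma}

\begin{proof}
The coefficients are integers, so it suffices to prove the claim modulo two. Let $N$ be the number of common zeros of the forms in $\mathbb F_2^J$. A vector with $w$ nonzero entries is a common zero with probability
\[
\Big(\frac{1+(1-2\sigma w/K)^d}2\Big)^m\le\Big(\frac{1+e^{-z}}2\Big)^m,\qquad z:=\frac{2\sigma dw}K ,
\]
where we used that $d$ is odd. We sum this over the nonzero vectors in three cases.
\begin{itemize}
\item[] \emph{Case 1: $w\ge K/100$.} Here $e^{-z}\le n^{-6}$, so the contribution is at most $2^{k-m}(1+n^{-6})^m\le2^{k-m}(1+n^{-3})$.
\item[] \emph{Case 2: $w<K/100$ and $z\ge1$.} Each probability is at most $e^{-0.37m}$, and there are at most $(100e)^{K/100}\le e^{0.23m}$ such vectors. The contribution is at most $e^{-0.14m}$.
\item[] \emph{Case 3: $w\ge1$ and $z<1$.} Here $(1+e^{-z})/2\le e^{-z/4}$ and $mz/4\ge\sigma dw/8\ge37w\log n$. The contribution is at most $\sum_{w\ge1}(Kn^{-37})^w$.
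\end{itemize}
For large $n$ we conclude that $\mathbb E(N-1)\le2^{k-m}(1+n^{-3})+n^{-3}$. Note that $2^{-d}\le n^{-3}$. If $m\ge k+d$, Markov's inequality gives $N=1$ with probability $1-O(n^{-3})$. If $m\le k-d$, consider $2^{m-k}N-1$. It is nonnegative, it is at least one when the rank is less than $m$, and its expectation is $O(n^{-3})$. Markov's inequality applies again.
\end{proof}

For the lower bound we also need entries inside $H$ that can be chosen separately. Let $\Gamma$ be the graph on $H$ whose edges are the positions with a nonzero label that occurs only once inside $H$. Let $\MC\subseteq\bS^h$ be the space of matrices supported on the diagonal and the edges of $\Gamma$, and let $\bm Z\in\{0,1\}^{h\times s}$ be the indicator matrix of $H_1,\dots,H_s$. The rank computation below follows the idea of rigid partitions \cite{klm}.

\begin{lemma}[The block indexed by $H$]\label{lem:hub}
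Suppose that $h^2=o(K)$. With probability tending to one, $\MC\bm Z=\bS^h\bm Z$, and $\MC$ contains a matrix $\bm\Lambda\succeq\bm 0$ whose kernel is the range of $\bm Z$.
\end{lemma}

\begin{proof}
We first show that any two vertices of $H$ have a common neighbor in every $H_l$. Fix distinct $i,i'\in H$ and $l\in[s]$. Call $j\in H_l\setminus\{i,i'\}$ a candidate if $c(ij)$ and $c(i'j)$ are both nonzero. By Chernoff's bound, there are at least $\sigma^2d/2$ candidates, except with probability at most $e^{-\sigma^2d/10}\le n^{-30}$.

Reveal the labels inside $H$ one at a time, leaving to the end the positions $ij$ and $i'j$ with $j\in H_l\setminus\{i,i'\}$. There are at most $2d$ of these last positions, and each repeats an earlier nonzero label with conditional probability at most $h^2/K$. If one of them has a nonzero label and is not in $\Gamma$, then it is a repeat, or it is the first occurrence of a label that is repeated later. Each repeat thus accounts for at most two such positions. To spoil $\sigma^2d/2$ candidates, at least $\sigma^2d/4$ repeats are needed. This has probability at most $4^d(h^2/K)^{\sigma^2d/4}\le e^{-d}$ for large $n$. A union bound over $(i,i',l)$ proves the claim.

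Consequently, $\Gamma$ is connected inside each $H_l$, and its bipartite subgraph between any $H_l$ and $H_{l'}$ is connected. We take for $\bm\Lambda$ the Laplacian of the edges of $\Gamma$ that lie inside the sets $H_l$.

Now consider $\bm M\bm Z$ for $\bm M\in\MC$. Its $h$ entries $(i,l)$ with $i\in H_l$ can be set freely through the diagonal of $\bm M$. For $l\ne l'$, consider its $2d$ entries indexed by $H_l\times\{l'\}$ and $H_{l'}\times\{l\}$. They are obtained from the edges between $H_l$ and $H_{l'}$ through the incidence matrix of a connected bipartite graph, which has rank $2d-1$. Hence
\[
\dim(\MC\bm Z)=h+\binom s2(2d-1)=hs-\binom s2=\dim(\bS^h\bm Z). \qedhere
\]
\end{proof}

With these two lemmas we can locate the threshold.

\begin{theorem}[Threshold of a random clustering]\label{thm:random}
With probability tending to one over the choice of the clustering,
\[
1+\Big\lceil\frac{K-\Delta}n\Big\rceil\ \le\ \mlt(\LC)\ \le\ 1+\Big\lceil\frac{K+\Delta}n\Big\rceil\qquad\mbox{and}\qquad\mlt(\LC)\ge2 .
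\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Take $s:=\lceil(K+\Delta)/n\rceil$, which is at most $2(1+K/n)$ by \eqref{eq:Delta}. The number of forms \eqref{eq:forms} is $s(n-h)\ge K+\Delta-s^2d\ge K+d$. By Lemma~\ref{lem:forms} with $J=[K]$, we may assume that their only common zero is $\bm x=\bm 0$. Let the columns of $\bm P^0$ be $\bm 1$ and the indicator vectors of $H_1,\dots,H_s$. If $\bm X\in\LC$ and $\bm X\bm P^0=\bm 0$, the indicator columns force $\bm X$ to be diagonal, and $\bm X\bm 1=\bm 0$ then gives $\bm X=\bm 0$. Lemma~\ref{lem:cert}~(i) yields $\mlt(\LC)\le s+1$.

\emph{One sample is not enough.} With probability tending to one, there is a cluster. Let $\bm E$ be its symmetric indicator matrix. For any $\bm p$ with positive entries, put $\bm Y:=\Diag((\bm E\bm p)_i/p_i)-\bm E\in\LC$. Then $\bm Y\bm p=\bm 0$, and $\bm Y\succeq\bm 0$ because $\Diag(\bm p)\bm Y\Diag(\bm p)$ is a weighted Laplacian. Hence $\mlt(\LC)\ge2$.

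\emph{Lower bound.} Now take $s:=\lceil(K-\Delta)/n\rceil$. By the previous paragraph we may assume that $s\ge2$. Then $K>n$ and $h^2\le\Delta=o(K)$. We condition on labels inside $H$ for which the conclusion of Lemma~\ref{lem:hub} holds. Let $J$ be the set of labels in $[K]$ that do not occur inside $H$, so that $|J|\ge K-\Delta/2$.

For $i\in R$, consider $\ell_{is}$ together with all $\ell_{jl}$ with $j\in R$ and $l<s$. Their number $m=(s-1)(n-h)+1$ satisfies $m<K-\Delta\le|J|-d$. It also satisfies $m\ge n/2$, and $K\le sn+\Delta$ gives $K\le(2+o(1))m$. By Lemma~\ref{lem:forms} and a union bound, we may assume that these $m$ forms are linearly independent on $\R^J$ for every $i\in R$. A real vector space is not a finite union of proper subspaces, so there is $\bm x^0\in\R^J$ with
\begin{equation}\label{eq:x0}
\ell_{il}(\bm x^0)=0\quad(l<s),\qquad\ell_{is}(\bm x^0)\ne0\qquad\mbox{for all }i\in R .
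\end{equation}

We next define the maps required by Lemma~\ref{lem:cert}~(ii). Let $\omega=(\bm M,\bm x,\bm D)$, where $\bm M\in\MC$, $\bm x\in\R^J$, and $\bm D$ is a diagonal matrix indexed by $R$. For $t>0$, form $\bm X\in\LC$ as follows. The label of an edge $ij$ of $\Gamma$ receives the value $t^2M_{ij}$, a label $a\in J$ receives $tx_a$, and all other labels receive zero. The diagonal is $t^2M_{ii}$ on $H$ and $D_{ii}$ on $R$. Put $\bm T_t:=\Diag(t^{-1}\bm I_H,\bm I_R)$ and $\Phi_t(\omega):=\bm T_t\bm X\bm T_t$. As $t\to0$, these maps converge to
\[
\Phi_0(\omega)=\begin{pmatrix}\bm M&\bm A(\bm x)^\top\\ \bm A(\bm x)&\bm D\end{pmatrix},
\]
where $A(\bm x)_{ij}:=x_{c(ij)}$ if $c(ij)\in J$, and $A(\bm x)_{ij}:=0$ otherwise. The entries of $\bm A(\bm x)\bm Z$ are the values $\ell_{il}(\bm x)$. With $\bm A^0:=\bm A(\bm x^0)$, we choose
\[
\bm P^0:=\begin{pmatrix}\bm Z\\-\bm A^0\bm Z\end{pmatrix},\qquad\mbox{so that}\qquad
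\Phi_0(\omega)\bm P^0=\begin{pmatrix}\bm M\bm Z-\bm A(\bm x)^\top\bm A^0\bm Z\\ \bm A(\bm x)\bm Z-\bm D\bm A^0\bm Z\end{pmatrix}.
\]

By \eqref{eq:x0} and the linear independence of the forms, the lower block takes every value: $\bm x$ sets its first $s-1$ columns, and $\bm D$ then sets the last one. The variable $\bm M$ changes only the upper block, and it contributes rank $hs-\binom s2$. So $\omega\mapsto\Phi_0(\omega)\bm P^0$ has rank at least $ns-\binom s2$.

Finally, Lemma~\ref{lem:hub} gives $\bm M^1\in\MC$ with $\bm M^1\bm Z=(\bm A^0)^\top\bm A^0\bm Z$. Let $\omega^0:=(\bm M^1+\tau\bm\Lambda,\bm x^0,\bm I)$. The Schur complement of $\bm I$ in $\Phi_0(\omega^0)$ is
\[
\big(\bm M^1-(\bm A^0)^\top\bm A^0\big)+\tau\bm\Lambda .
\]
Both terms are symmetric and annihilate $\bm Z$. For large $\tau$, their sum is therefore positive semidefinite, and its kernel is the range of $\bm Z$. Hence $\Phi_0(\omega^0)\succeq\bm 0$, and its kernel is the range of $\bm P^0$. Lemma~\ref{lem:cert}~(ii) gives $\mlt(\LC)\ge s+1$.
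\end{proof}

If $K=o(n^{3/2}/\log n)$, then $\Delta=o(n)$. The two bounds then differ by at most one, and both equal $1+\lceil K/n\rceil$ unless $K$ is within $\Delta$ of a multiple of $n$. If $K\le(1-\epsilon)n$ for a fixed $\epsilon>0$, the threshold is two. If $n\ll K\ll n^2/\log^2n$, it is $(1+o(1))K/n$.

\section{Consequences for the Penalized Model}\label{sec:penalized}

The results of Section~\ref{sec:worst} hold for all clusterings at once when $\bm P$ is generic. They therefore apply to the clustering that \eqref{primal} selects from the same data.

Fix $\rho>0$ and $\lambda\ge0$, and let $\psi(\bm X)$ be the sum of the two penalties in \eqref{primal}. For $t>0$, let $\bm X(t)$ solve \eqref{primal} with weights $(t\rho,t\lambda)$ and without linear constraints. Since $\bm C$ has a positive diagonal, $\bm C\bullet\bm X$ and $\psi(\bm X)$ cannot both vanish at a nonzero $\bm X\succeq\bm 0$. So there is $\epsilon>0$ with
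\begin{equation}\label{eq:coercive}
\bm C\bullet\bm X+\psi(\bm X)\ge\epsilon\tr\bm X\qquad\mbox{for all }\bm X\succeq\bm 0 .
\end{equation}
In particular, $\bm X(t)$ exists for every $t>0$.

\begin{theorem}\label{thm:penalized}
Let $r<n$. With probability one, the following statements hold.
\begin{itemize}
\item[\rm(i)] For every $t>0$ such that $\bm X(t)$ has fewer than $\binom{r+1}2$ clusters, problem \eqref{refit} for its clustering has a solution.
\item[\rm(ii)] For all sufficiently small $t>0$, the matrix $\bm X(t)$ has at least $(r-1)n-\binom r2+1$ clusters, and problem \eqref{refit} for its clustering has no solution.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\bm P$ be generic. Part (i) follows from Theorem~\ref{thm:rank} and Lemma~\ref{lem:exist}.

For (ii), there are only finitely many clusterings. It thus suffices to treat a clustering $\LC$ that occurs along a sequence $t\to0$. Optimality along the ray through $\bm X(t)$ gives
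\begin{equation}\label{eq:ray}
\bm C\bullet\bm X(t)+t\psi(\bm X(t))=n\mu .
\end{equation}
Together with \eqref{eq:coercive}, this shows that $t\bm X(t)$ is bounded for $t\le1$. Along a subsequence it converges to some $\bm Y\succeq\bm 0$ in $\LC$. By \eqref{eq:ray}, $\bm C\bullet\bm Y=0$, so $\bm Y\bm P=\bm 0$.

The optimality condition reads $\mu\bm X(t)^{-1}=\bm C+t\bm V(t)$, where $\bm V(t)$ is a subgradient of $\psi$ and hence bounded. Since $\bm C$ has rank $r$, the matrix $\bm X(t)^{-1}$ has $n-r$ eigenvalues of size $O(t)$. So $t\bm X(t)$ has $n-r$ eigenvalues bounded away from zero, and $\bm Y$ has rank $n-r$. Theorem~\ref{thm:rank} with $q=n-r$ gives the bound on the number of clusters, and Lemma~\ref{lem:exist} gives the last assertion.
\end{proof}

The correlation matrices of rank $r$ form a set of dimension $(r-1)n-\binom r2$. For small weights, the clustered estimate therefore has more off-diagonal parameters than the sample correlation matrix itself. By Theorem~\ref{thm:random}, this is also approximately the number of clusters at which $r$ samples stop being sufficient for a random clustering, when $2\le r=o(n/\log^2n)$.

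\section{Conclusion}\label{sec:conclusion}

We studied the sample size at which the dual feasibility required by the DSPG method holds for the refitting problem. With $K$ clusters, about $\sqrt{2K}$ samples always suffice, although the model has $n+K$ parameters. Groups of variables are what make the worst case occur, and a random clustering needs only about $1+K/n$ samples.

Several cases remain open. We have not classified the extremal clusterings when $K+1$ or $K+2$ is triangular. Theorem~\ref{thm:random} does not give the exact value when $K$ is within $\Delta$ of a positive multiple of $n$, and it does not cover $K$ of order $n^2/\log^2n$ or larger. Finally, although \eqref{eq:rank} is sharp, we do not know whether solutions of \eqref{primal} attain the bound of Theorem~\ref{thm:penalized}~(ii) for all $n$ and $r$.

\begin{small}
\begin{thebibliography}{99}
\bibitem{barvinok} A.~Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.} 13, 1995.
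\bibitem{rigidity} D.~I.~Bernstein, S.~Dewar, S.~J.~Gortler, A.~Nixon, M.~Sitharam and L.~Theran. Maximum likelihood thresholds via graph rigidity. \emph{Ann. Appl. Probab.} 34, 2024.
\bibitem{bgt} D.~I.~Bernstein, S.~J.~Gortler and L.~Theran. Maximum likelihood thresholds of generic linear concentration models. Preprint, 2023.
\bibitem{bs} G.~Blekherman and R.~Sinn. Maximum likelihood threshold and generic completion rank of graphs. \emph{Discrete Comput. Geom.} 61, 2019.
\bibitem{buhl} S.~L.~Buhl. On the existence of maximum likelihood estimators for graphical Gaussian models. \emph{Scand. J. Statist.} 20, 1993.
\bibitem{calkin} N.~J.~Calkin. Dependent sets of constant weight binary vectors. \emph{Combin. Probab. Comput.} 6, 1997.
\bibitem{cw} R.~Connelly and W.~Whiteley. Global rigidity: the effect of coning. \emph{Discrete Comput. Geom.} 43, 2010.
\bibitem{flanders} H.~Flanders. On spaces of linear transformations with bounded rank. \emph{J. London Math. Soc.} 37, 1962.
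\bibitem{ght} S.~J.~Gortler, A.~D.~Healy and D.~P.~Thurston. Characterizing generic global rigidity. \emph{Amer. J. Math.} 132, 2010.
\bibitem{gs} E.~Gross and S.~Sullivant. The maximum likelihood threshold of a graph. \emph{Bernoulli} 24, 2018.
\bibitem{hl} S.~H{\o}jsgaard and S.~L.~Lauritzen. Graphical Gaussian models with edge and vertex symmetries. \emph{J. R. Stat. Soc. Ser. B} 70, 2008.
\bibitem{homs} R.~Homs, O.~Kuznetsova and B.~J.~Stolz. A computational approach to maximum likelihood thresholds for colored Gaussian graphical models. arXiv:2609.02382, 2026.
\bibitem{klm} M.~Krivelevich, A.~Lew and P.~Michaeli. Rigid partitions: from high connectivity to random graphs. Preprint, 2023.
\bibitem{lin} M.~Lin, D.~Sun, K.-C.~Toh and C.~Wang. Estimation of sparse Gaussian graphical models with hidden clustering structure. arXiv:2004.08115, 2020.
\bibitem{makam} V.~Makam, P.~Reichenbach and A.~Seigal. Symmetries in directed Gaussian graphical models. arXiv:2108.10058, 2021.
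\bibitem{nly} C.~Namchaisiri, T.~Liu and M.~Yamashita. A new dual spectral projected gradient method for log-determinant semidefinite programming with hidden clustering structures. arXiv:2403.18284, 2024.
\bibitem{pataki} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.} 23, 1998.
\bibitem{uhler} C.~Uhler. Geometry of maximum likelihood estimation in Gaussian graphical models. \emph{Ann. Statist.} 40, 2012.
\end{thebibliography}
\end{small}

\end{document}
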